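# The Price of Normalizing Prototypes without Anchoring Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax classifier on the sphere multiplies its cosine similarities by a scale $s$. With $k$ cleanly labeled classes, a scale of order $\log k$ is enough. We ask what scale guarantees correct classification under every class-conditional label noise of a fixed rate $\eta\in(0,1/2)$. With unconstrained features, prototypes anchored to a regular simplex succeed at every scale, and learned prototypes of bounded average norm succeed from scale $O(\log k)$ on. For learned prototypes of unit norm, we prove that the critical scale is
$$\left(\tfrac12+o(1)\right)\sqrt k\,\log\log k .$$
Below it, noise on other classes can force two almost clean classes to share one prototype and one feature at every global minimizer. For $\log^2k\ll s\ll\sqrt k$, we also show that the worst-case error is $\eta/s^2$ up to logarithmic factors. Normalizing prototypes without anchoring them thus raises the required scale exponentially.

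## 1. Introduction

Datasets with many classes nearly always contain wrong labels. They are often fitted with a cosine head, whose logits are $s$ times the inner products of a normalized feature with the class prototypes. Zhou et al. (2022) distinguish three treatments of the prototypes.

**Anchored Prototypes.** They are frozen at the vertices of a regular simplex. This is feature normalized and prototype-anchored learning (FNPAL).

**Unnormalized Prototypes.** They are learned, and their lengths may differ. To give $s$ a meaning, we bound their mean squared length, which is the constrained form of weight decay.

**Normalized Prototypes.** They are learned on the unit sphere, as in NormFace (Wang et al., 2017). Zhou et al. call this FNPN.

Zhou et al. compare these heads through Lipschitz constants in a risk bound for symmetric noise. The constant is smallest for anchored prototypes, larger for normalized ones, and unbounded when the lengths are unrestricted. They also observe experimentally that FNPN prototypes come very close to each other. Upper bounds on a surrogate risk, however, cannot show that a head ever makes a mistake. We therefore ask: *how large must the scale be before each head tolerates all label noise of rate $\eta$?*

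Our main contributions are the following:

- We determine the critical scale of normalized prototypes, including its leading constant. It is $(\frac12+o(1))\sqrt k\log\log k$, against $0$ for anchored and $O(\log k)$ for unnormalized prototypes. In this sense the normalized head is by far the least robust of the three.
- We show that the worst noise destroys $\eta k/s^2$ classes, up to logarithmic factors, when $\log^2k\ll s\ll\sqrt k$.
- We construct the noise matrices explicitly and certify their global minimizers. The classes that merge are never mislabeled as each other.

## 2. Related Works

### 2.1. Scale and Prototype Geometry

Existing rules for the scale ask that a well-placed clean sample receive high confidence, and they give values of order $\log k$ (Wang et al., 2017; 2018; Zhang et al., 2019). On clean balanced data, the normalized head learns the regular simplex at every scale (Zhou et al., 2022; Yaras et al., 2022; Koromilas et al., 2026).

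Class imbalance can merge prototypes. Fang et al. (2021) discovered this minority collapse, and Hong & Ling (2023) found its threshold for two groups of classes. Like them, we use a convex reformulation. Their norm constraints or penalties act on averages, whereas our phenomenon comes from constraining each prototype separately.

### 2.2. Noise-tolerant Learning

Noise tolerance is often obtained from symmetric losses (Ghosh et al., 2017), a condition that Zhou et al. (2022) relax to a Lipschitz one. With unconstrained features, Guo et al. (2024) analyze label smoothing, which is equivalent to symmetric noise. Nguyen et al. (2022) model memorization for two classes. We know of no published polynomial lower bound on the scale needed for noise tolerance.

The logit matrices of the normalized head form a max-norm ball (Srebro et al., 2004), and a $k\times k$ Hadamard matrix has max-norm $\sqrt k$ (Linial et al., 2007). So *reproducing* all the noise probabilities can require a scale of order $\sqrt k$. That is true of all three heads, and it does not imply a classification error. We show that only the normalized head turns this lack of fit into errors at large scales.

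## 3. Preliminaries and Motivation

### 3.1. Preliminaries

**Noisy Softmax Risk.** There are $k\ge3$ equally likely classes, and the clean label is determined by the input. Label $y$ is observed as $j$ with probability $T_{yj}$. The stochastic matrix $T$ has *rate at most $\eta$* if $T_{yy}\ge1-\eta$ for all $y$. Throughout, $0<\eta<1/2$ and logarithms are natural.

As in the margin theorems of Zhou et al. (2022), the features are free variables. Let $Z$ and $W$ have rows $z_y\in\mathbb S^{d-1}$ and $w_j\in\mathbb R^d$, where $d\ge k+2$. The logits are $X=sZW^\top$, and $k$ times the population risk is
$$R(X)=\sum_y\Big[\log\sum_je^{X_{yj}}-\sum_jT_{yj}X_{yj}\Big].$$
Let $Q$ be the row-wise softmax of $X$. The *residual* is $M=T-Q=-\nabla R(X)$. Its rows $M_y$ sum to zero. The three heads are:

- *anchored*: $W$ is fixed, with $\|w_j\|=1$ and $w_i\cdot w_j=-1/(k-1)$ for $i\ne j$;
- *unnormalized*: $W$ is optimized subject to $\frac1k\sum_j\|w_j\|^2\le1$;
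- *normalized*: $W$ is optimized subject to $\|w_j\|=1$ for all $j$.

**Convexity.** The attainable logits do not change if we relax every unit norm to "at most one" and allow any dimension. Indeed, project the features onto the span of the prototypes, then use one new coordinate to restore the feature norms and another to restore the prototype norms. We call the relaxed configurations *admissible*.

Concatenating configurations with weights $\sqrt t$ and $\sqrt{1-t}$ shows that the compact set of attainable logits is convex. Hence $X$ minimizes $R$ if and only if it maximizes $\langle M,\cdot\rangle$ on this set. Since $R$ is strictly convex modulo row constants, the optimal $Q$ is unique. For the same reason, letting the features vary within a class would change nothing.

**Critical Scale.** Class $y$ is *lost* if its sample margin is not positive, that is, $X_{yj}\ge X_{yy}$ for some $j\ne y$. Let $\mathrm{Lost}(k,\eta,s)$ be the largest number of classes lost at a minimizer, over all $T$ of rate at most $\eta$. The *critical scale* of a head is
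$$s^*(k,\eta)=\sup\{s>0:\mathrm{Lost}(k,\eta,s)>0\},\qquad\sup\emptyset=0 .$$
A set of classes *merges* if, at every minimizer, its members have the same prototype and the same feature. Neither tie-breaking nor retraining the classifier can then separate them.

### 3.2. Theoretical Motivation

All our upper bounds come from the following lemma. Proofs are in the appendix.

**Lemma 3.1.** *At a minimizer, put $a_y=\|M_yW\|$ and $B=\sum_ya_y$.*

1. *$M_yW=a_yz_y$, and $sa_y=\sum_jM_{yj}\log Q_{yj}\le\log k$.*
2. *If $X_{yj}\ge X_{yy}$ with $j\ne y$, then $M_{yy}-M_{yj}\ge1-2\eta$, so $\|M_y\|^2\ge(1-2\eta)^2/2$.*
3. *For either learned head and any admissible prototype matrix $V$,*
$$\sum_{y:\,a_y>0}\frac{\|M_yV\|^2}{a_y}\le B,$$
*and $M_yV=0$ whenever $a_y=0$.*

It settles the first two heads quickly. The anchored case is the familiar order-preserving property of the softmax loss.

**Proposition 3.2.** *Anchored prototypes have $s^*=0$. Unnormalized prototypes have $s^*\le\sqrt2\log k/(1-2\eta)$.*

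For normalized prototypes, the choice $V=I_k$ gives
$$\mathrm{Lost}\le\frac{2B\log k}{(1-2\eta)^2s},\qquad\sum_y\|M_y\|\le B.\tag{1}$$
Here Lost is the number of classes lost at the given minimizer, and the second inequality uses Cauchy–Schwarz.

One can read $B$ as the total force exerted by the unfitted noise. Losing a class takes a force of order $s/\log k$. An unnormalized prototype under a large force can lengthen, but a normalized one cannot. So (1) leaves open that the force from *all* classes is directed at a *few* prototypes. We show next that this happens.

## 4. The Critical Scale of Normalized Prototypes

### 4.1. Exact Noise Tolerance

**Theorem 4.1.** *Fix $\eta\in(0,\frac12)$ and $\varepsilon\in(0,\frac12)$. For the normalized head and all sufficiently large $k$:*

*(a) If $s\ge\frac12\sqrt k\log\log k$, no noise of rate at most $\eta$ causes a class to be lost.*

*(b) If $10^6\log^2k\le s\le(\frac12-\varepsilon)\sqrt k\log\log k$, some noise of rate at most $\eta$ merges two classes.*

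*Consequently, $s^*(k,\eta)=(\frac12+o(1))\sqrt k\log\log k$.*

The iterated logarithm arises as follows. At scale $s=t\sqrt k$, the hardest noise leaves a force $B$ of about $\sqrt k\,e^{-2t}$. This exceeds the price $s/\log k$ of one class until $t\approx\frac12\log\log k$.

### 4.2. The Number of Lost Classes

**Theorem 4.2.** *Let $1/k\le\eta<1/2$, and consider the normalized head.*

*(a) If $s\ge4\log k$, then*
$$\mathrm{Lost}(k,\eta,s)\le\frac{8}{(1-2\eta)^2}\cdot\frac{\eta k\log^2k}{s^2}.$$

*(b) If $10^6\log^2k\le s\le\sqrt k/20$ and the integer $r$ satisfies*
$$2\le r\le10^{-9}\,\frac{\eta k\log s}{s^2},$$
*then some noise of rate at most $\eta$ merges $r$ classes.*

For fixed $\eta$, the worst-case error therefore decays only like $s^{-2}$, up to logarithms. Read in the other direction, the largest noise rate tolerated in this range of scales is $s^2/k$, up to logarithms.

**Remark.** In both theorems, distinct merged classes $y,y'$ satisfy $T_{yy'}=0$ and $T_{yy}\ge1-ke^{-s}$. Their own annotation is essentially perfect. They merge because many other classes each send a little noise to all of them.

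## 5. Conclusion

We determined the scale at which a normalized softmax with learned prototypes becomes noise tolerant. It is exponentially larger than the scale suggested by clean data. Dropping the normalization of the prototypes reduces it to $O(\log k)$, and anchoring them removes the requirement altogether.

The results concern population minimizers under worst-case noise. The constants are not optimized and the lower bounds need very large $k$, so we make no claim about particular benchmarks. The critical scale remains open for noise that keeps the observed labels balanced, and for losses with a margin.

## References

Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.

Ghosh, A., Kumar, H., and Sastry, P. S. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.

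Guo, L., et al. Cross entropy versus label smoothing: A neural collapse perspective. arXiv:2402.03979, 2024.

Hong, W. and Ling, S. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.

Koromilas, P., Giannakopoulos, T., Nicolaou, M. A., and Panagakis, Y. Neural collapse by design: Learning class prototypes on the hypersphere. *ICML*, 2026.

Linial, N., Mendelson, S., Schechtman, G., and Shraibman, A. Complexity measures of sign matrices. *Combinatorica*, 2007.

Nguyen, D. A., et al. Memorization-dilation: Modeling neural collapse under label noise. arXiv:2206.05530, 2022.

Paley, R. E. A. C. On orthogonal matrices. *Journal of Mathematics and Physics*, 1933.

Srebro, N., Rennie, J., and Jaakkola, T. Maximum-margin matrix factorization. *NIPS*, 2004.

Wang, F., Xiang, X., Cheng, J., and Yuille, A. L. NormFace: $L_2$ hypersphere embedding for face verification. *ACM Multimedia*, 2017.

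Wang, H., et al. CosFace: Large margin cosine loss for deep face recognition. *CVPR*, 2018.

Yaras, C., Wang, P., Zhu, Z., Balzano, L., and Qu, Q. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. *NeurIPS*, 2022.

Zhang, X., Zhao, R., Qiao, Y., Wang, X., and Li, H. AdaCos: Adaptively scaling cosine logits for effectively learning deep face representations. *CVPR*, 2019.

Zhou, X., Liu, X., Zhai, D., Jiang, J., Gao, X., and Ji, X. Prototype-anchored learning for learning with imperfect annotations. *ICML*, 2022. arXiv:2206.11602.

## Appendix A. Proofs of Theorems and Propositions

We write $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix.

### A.1. Proof for Lemma 3.1

*Part 1.* Since $X$ maximizes $\langle M,\cdot\rangle$, the feature $z_y$ maximizes $M_yW\cdot z$ on the unit ball. Thus $M_yW=a_yz_y$. As $M_y$ sums to zero,
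$$sa_y=\sum_jM_{yj}X_{yj}=\sum_jM_{yj}\log Q_{yj}\le-\sum_jQ_{yj}\log Q_{yj}\le\log k .$$

*Part 2.* We have $T_{yy}-T_{yj}\ge1-2\eta$ and $Q_{yj}\ge Q_{yy}$.

*Part 3.* The prototype matrix $(\sqrt{1-t}\,W,\sqrt t\,V)$ is admissible. Choosing the best features for it gives
$$\sum_y\sqrt{(1-t)a_y^2+t\|M_yV\|^2}\le B\qquad(0\le t\le1),$$
with equality at $t=0$. A row with $a_y=0$ and $M_yV\ne0$ would add a term of order $\sqrt t$, which is impossible. The derivative at $t=0$ now gives the claim. ∎

### A.2. Proof for Proposition 3.2

Suppose $X_{yj}\ge X_{yy}$ with $j\ne y$. For anchored prototypes, take the inner product of $M_yW=a_yz_y$ with $w_y-w_j$:
$$0<\tfrac k{k-1}(M_{yy}-M_{yj})=a_y(X_{yy}-X_{yj})/s\le0 .$$
This is a contradiction.

For unnormalized prototypes, the one-column matrix $V=\sqrt k\,M_y^\top/\|M_y\|$ is admissible. Lemma 3.1 gives
$$k(1-2\eta)^2/2\le k\|M_y\|^2\le a_yB\le k(\log k/s)^2 .\qquad∎$$

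### A.3. Proof for Theorems 4.1(a) and 4.2(a)

Let $k\mu$ be the sum of the positive entries of $M$. The negative entries then sum to $-k\mu$. We may assume $\mu>0$, since otherwise no class is lost.

A negative entry satisfies $|M_{yj}|\le Q_{yj}$. By concavity of $x\log(1/x)$, applied over all $k^2$ positions,
$$\sum_{M_{yj}<0}M_{yj}\log(kQ_{yj})\le\sum_{M_{yj}<0}|M_{yj}|\log\frac1{k|M_{yj}|}\le k\mu\log\frac1\mu.\tag{2}$$

*Theorem 4.1(a).* Put $t=s/\sqrt k\ge3/2$ and $u=B/\sqrt k$. By $\log x\le\sqrt x$, Cauchy–Schwarz in each row, and (1),
$$\sum_{M_{yj}>0}M_{yj}\log(kQ_{yj})\le\sqrt k\sum_y\|M_y\|\le\sqrt kB .$$
Add (2) and use $sB=\sum_{y,j}M_{yj}\log(kQ_{yj})$. This gives
$$(t-1)u\le\mu\log(1/\mu).$$
Also $2k\mu=\sum_y\|M_y\|_1\le\sqrt kB$, so $u\ge2\mu$. Hence $\mu\le e^{-2(t-1)}\le1/e$. Since $x\log(1/x)$ increases on $(0,1/e]$, we obtain $u\le2e^{-2(t-1)}$. By (1),
$$\mathrm{Lost}\le\frac{30\,e^{-2t}\log k}{(1-2\eta)^2\,t}.$$
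This is below $1$ when $t\ge\frac12\log\log k$ and $k$ is large.

*Theorem 4.2(a).* Positive entries contribute nonpositively to $sB=\sum M_{yj}\log Q_{yj}$. So (2) gives $sB\le k\mu\log(k/\mu)$.

The positive off-diagonal entries of a row sum to at most $\eta$, and $M_{yy}\le\|M_y\|$. By (1), $\mu\le\eta+B/k$. This bound lies in $[1/k,1]$, because $B/k\le\log k/s\le1/4$. Since $x\log(k/x)$ increases on $(0,1]$,
$$sB\le2(k\eta+B)\log k .$$
Thus $B\le4k\eta\log k/s$, and (1) finishes the proof. ∎

### A.4. Two Building Blocks

For the lower bounds we choose $Z$, $W$ and $M$ first, and then define $T=Q+M$. The difficulty is to keep $T\ge0$. Each row of $M$ sums to zero, and its negative entries must sit where $Q$ is large enough. A class that pulls strongly on a target prototype must therefore have many other wrong labels with still higher logits. The first block provides them.

**Lemma A.1 (Raised block).** *Let $n$ be a power of $4$, let $N$ be a positive multiple of $6n$, let $32\log N\le S\le\sqrt n$, and let $h\in[0,1]$. There are matrices $\tilde Z,\tilde W$, each with $N$ unit rows, and $K\in\mathbb R^{N\times N}$ such that:*

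*(a) $\sum_j\tilde w_j=0$, and $\tilde z_i\cdot\tilde z_j\le\frac17$ and $\tilde w_i\cdot\tilde w_j\le\frac17$ for $i\ne j$;*

*(b) $\|K\|_{\rm op}\le1$, $K\tilde W=\tilde Z$, and $K\mathbf 1=K^\top\mathbf 1=-h\mathbf 1$;*

*(c) $\Omega=\sum_je^{S\tilde z_y\cdot\tilde w_j}$ does not depend on $y$, and $S/16\le\log\Omega\le S/7$;*

*(d) $K_{yj}\ge-100\sqrt n\;e^{S\tilde z_y\cdot\tilde w_j}/\Omega$.*

*Proof.* We describe $6n$ rows and columns. The full object consists of $N/(6n)$ copies in mutually orthogonal spaces, with $K$ block diagonal.

**Vectors.** Let $E_1$ be the standard basis of $\mathbb R^4$. Let $E_2$ and $E_3$ consist of the vectors $\frac12(1,\pm1,\pm1,\pm1)$ with an even and an odd number of minus signs, respectively. These are the three classical mutually unbiased bases: each is orthonormal, and vectors from different bases have inner product $\pm\frac12$.

Write $n=4^b$. The hypotheses force $b\ge6$. For $l\in\{1,2,3\}$, define two sets of $2n$ unit vectors in $\mathbb R^n$:
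$$\mathcal A_l=\pm E_l^{\otimes(b-2)}\otimes E_2^{\otimes2},\qquad\mathcal B_l=\pm E_l^{\otimes(b-2)}\otimes E_1^{\otimes2}.$$
Let $x\in\mathcal A_l$ and $u\in\mathcal B_i$. If $i\ne l$, then $x\cdot u=\pm n^{-1/2}$. If $i=l$, then $x\cdot u\in\{0,\pm\frac14\}$, and we write $x\sim u$ when $x\cdot u=\frac14$. This relation is 16-regular on both sides, and $\sum_{u\sim x}u=4x$.

Let $f_1,f_2,f_3$ be unit vectors with sum zero, in a plane orthogonal to $\mathbb R^n$. Put
$$\zeta^2=\tfrac17\Big(1-\frac{4\log n}S\Big)\in[\tfrac18,\tfrac17],\qquad p^2=1-\zeta^2,$$
$$\tilde z_{(l,x)}=px-\zeta f_l,\qquad\tilde w_{(i,u)}=pu+\zeta f_i .$$
Two distinct $\tilde z$'s have inner product at most $\zeta^2$ if their first indices agree, and at most $4/\sqrt n\le\frac1{16}$ otherwise. The same holds for the $\tilde w$'s, which sum to zero. This proves (a).

**The matrix.** Put $\nu=(1-h)/3$, $\omega=(2+h)/3$ and $\alpha=\frac12+\frac\omega8$. Define
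$$K_{(l,x),(i,u)}=\begin{cases}\dfrac\alpha2\,x\cdot u+\dfrac\nu{2n},&i\ne l,\\[2mm]-\dfrac\omega{16}\,\mathbf 1[x\sim u],&i=l.\end{cases}$$
Split the functions on the columns, and likewise on the rows, into three orthogonal subspaces. The matrix $K$ respects this splitting.

- *Functions odd in $u$.* These have the form $c_i\cdot u$. Since $\sum_{u\in\mathcal B_i}uu^\top=2I$, the matrix $K$ acts on $(c_1,c_2,c_3)$ as $\alpha(J-I)-\frac\omega4I$. The eigenvalue is $1$ when $c_1=c_2=c_3$, and $-(\frac12+\frac{3\omega}8)$ on the complement.
- *Functions of $i$ alone.* Here $K$ acts as $\nu(J-I)-\omega I$. The eigenvalue is $-h$ on constants and $-1$ on the complement.
- *Even functions with mean zero on each $\mathcal B_i$.* Here $K$ acts as $-\omega$ times a doubly stochastic matrix, so its norm is at most $\omega\le1$.

These three facts give (b).

**The softmax.** Put $\tau=\zeta^2/2\in[\frac1{16},\frac1{14}]$. Every row of $S\tilde Z\tilde W^\top$ has the same multiset of entries:

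- the $4n$ entries with $i\ne l$ lie within $1$ of $S\tau$;
- the 16 entries with $x\sim u$ equal $S(p^2/4-\zeta^2)=S\tau+\log n$;
- all others, including those in other copies, are at most $0$.

Since $Ne^{-S\tau}\le1$, we get $16n\le e^{-S\tau}\Omega\le28n$. Together with $\log(28n)\le S/16$, this proves (c).

On entries of the first kind, $K\ge-n^{-1/2}$ and the softmax is at least $1/(28en)\ge1/(100n)$. On the second kind, $K\ge-\frac1{16}$ and the softmax is at least $\frac1{28}$. Elsewhere $K=0$. This proves (d). ∎

The second block is needed only for Theorem 4.1(b), where it yields the constant $\frac12$.

**Lemma A.2 (Flat block).** *Let $N=6\cdot4^b$ with $b\ge1$, let $D\equiv3\pmod4$ be prime, and let $\delta\in[0,1]$. Put $P=I_N\otimes(I_D-J/D)$. There is a symmetric matrix $O$, indexed by $[N]\times[D]$, such that $O^2=P$, $O\mathbf 1=0$, every entry has modulus at most $((N-1)D)^{-1/2}$, and entries with equal first indices vanish. Moreover, there are matrices $\hat Z,\hat W$ with unit rows such that*
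$$P\hat W=\hat W,\qquad O\hat W=\hat Z,\qquad\hat Z\hat W^\top=\tfrac D{D-1}(O+\delta P).$$

*Proof.* The matrix $C_D$ of Legendre symbols $\left(\frac{i-j}D\right)$ is skew-symmetric, with $C_D\mathbf 1=0$ and $C_DC_D^\top=DI-J$ (Paley, 1933). Bordering $C_{11}$ with a row of $1$'s and a column of $-1$'s gives a skew conference matrix of order 12. By a skew conference matrix of order $m$ we mean a skew-symmetric $C$ with off-diagonal entries $\pm1$ and $C^2=-(m-1)I$. The standard doubling
$$C\mapsto\begin{pmatrix}C&C+I\\C-I&-C\end{pmatrix}$$
preserves this property, so such a $C$ exists of order $N$. Take $O=C\otimes C_D/\sqrt{(N-1)D}$.

The matrix $G=\frac D{D-1}(P+\delta O)$ is positive semidefinite, has unit diagonal, and satisfies $PG=G=OGO$. Choose $\hat W$ with $\hat W\hat W^\top=G$, and put $\hat Z=O\hat W$. ∎

### A.5. Proof for Theorems 4.1(b) and 4.2(b)

We treat two cases together.

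- **Case I** is the setting of Theorem 4.2(b).
- **Case II** has $\eta$ fixed, $k$ large, $r=2$, and $\sqrt k/20\le s\le(\frac12-\varepsilon)\sqrt k\,L$, where $L=\log\log k$.

For fixed $\eta$ and large $k$, Case I allows $r=2$ throughout its range of $s$. So the two cases also cover Theorem 4.1(b).

**Step 1: parameters.** Given $n,N,D$ and $\rho\in(0,1]$, define
$$\Delta=\log\frac Nr,\qquad\cos\theta=1-\frac\Delta s,\qquad\xi=\frac{1+\cos\theta}2,\qquad h=\frac{\rho^2}{100},\qquad\kappa=\frac{h^2}{1-h^2},$$
$$\beta=h(1+\kappa)\xi,\qquad\ell=\sqrt{\rho^2+\beta^2},\qquad\chi=\sqrt{1-\rho^2-\kappa^2\xi^2},$$
$$S_1=s\rho^2/\ell,\qquad S_2=s\sin\theta .$$
In both cases we will have $1\le\Delta\le\log k$. Then $\cos\theta\ge\frac12$, and
$$\beta\le\rho^2/99,\qquad\ell\le1.01,\qquad s\rho/2\le S_1\le s\rho,\qquad\sqrt{s\Delta}\le S_2\le\sqrt{2s\Delta}.$$
We need the following conditions:
$$N(D+3)+r\le k,\qquad1000\log k\le S_1,S_2\le\sqrt n,\qquad\frac{6rs}{\kappa\Delta}\le\frac{\eta N}{400\sqrt n}.\tag{3}$$

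*In Case I*, take $D=1$ and let $n$ be the least power of 4 with $n\ge s^2$. Since $6n\le0.06k$, some multiple $N$ of $6n$ lies in $[k/10,k/5]$. By continuity, choose $\rho\in[0.99,1]$ with $\chi=0$. Then $\kappa\ge9\cdot10^{-5}$ and $\Delta\ge\log s$. The first two conditions in (3) follow directly, and the third follows from
$$\frac{6rs}{\kappa\Delta}\le\frac{\eta k}{15000\,s}\le\frac{\eta k}{8000\,s}\le\frac{\eta N}{400\sqrt n}.$$

*In Case II*, take $N=6n$, where $n$ is the power of 4 with $L\le k/N<4L$. Let $D$ be the largest prime with $D\equiv3\pmod4$ and $D\le k/N-4$. The prime number theorem for arithmetic progressions gives $ND=(1-o(1))k$. Take $\rho=L^{-2}$. Then $\chi\to1$, $\Delta\sim\log k$ and $\kappa\ge10^{-4}L^{-8}$. Therefore
$$\frac{6rs}{\kappa\Delta}\le\sqrt k\,(\log k)^{-1+o(1)}.\tag{4}$$
Also $n>k/(24L)$, $\sqrt k/(40L^2)\le S_1\le\sqrt k/(2L)$, and $S_2=k^{1/4+o(1)}$. So (3) holds for large $k$.

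**Step 2: the configuration.** Place the following objects in mutually orthogonal spaces:

- a unit vector $g$;
- a raised block $(\tilde Z,\tilde W,K,\Omega)$ with parameters $(S_1,h)$;
- a raised block $(\tilde Z',\tilde W',K',\Omega')$ with parameters $(S_2,0)$;
- in Case II, a flat block with
$$\delta=\frac{\Lambda+\log(k/\eta)}{s\chi}=o(1),\qquad\text{where}\quad\Lambda=\frac{s\chi D}{(D-1)\sqrt{(N-1)D}}\le(\tfrac12-\varepsilon+o(1))L .$$

Put $\Omega_1=D\Omega e^{-s\beta\kappa\xi/\ell}$, $\Omega_2=\Omega'$, and $H_i=\log(2\Omega_i/\eta)$. We have $s\beta/\ell\le S_1/99$. So Lemma A.1(c), (3) and $\eta\ge1/k$ give
$$\log\Omega_i\ge S_i/20,\qquad0<H_i\le S_i/7+3\log k\le S_i/6\qquad(i=1,2).\tag{5}$$

The classes are as follows.

| Type | Number | Prototype | Feature |
|---|---|---|---|
| hub | $r$ | $g$ | $g$ |
| flank $j$ | $N$ | $\cos\theta\,g+\sin\theta\,\tilde w'_j$ | $\tilde w'_j$ |
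| holder $y$ | $N$ | $(H_2/s)\,\tilde z'_y$ | $\tilde z'_y$ |
| puller $y$ | $N$ | $(\rho H_1/S_1)\,\tilde z_y$ | $(\rho\tilde z_y+\beta g)/\ell$ |
| bulk $(j,i)$ | $ND$ | $\rho\tilde w_j+\chi\hat w_{ji}-\kappa\xi g$ | $\tilde w_j$ in Case I, $\hat z_{ji}$ in Case II |

Each remaining class is *idle*. It uses a new orthogonal unit vector as both prototype and feature. All features are unit vectors, and so are the hub, flank and bulk prototypes. By (5), the configuration is admissible.

The hubs are the classes that will merge. The pullers press the hubs and flanks together, and the holders keep the flanks apart.

**Step 3: the residual.** Let $\pi$ be the probability vector with mass $\frac1{2r}$ on each hub and $\frac1{2N}$ on each flank. A hub feature gives logit $s$ to the hubs, $s-\Delta$ to the flanks, and at most $0$ to everything else. On hubs and flanks its softmax is therefore $q\pi$, with $1-ke^{-s}\le q\le1$. Put
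$$\Gamma=\frac{6qrs}{\kappa\Delta},\qquad b_H=\frac\kappa3+\frac{\kappa\cos\theta}6,\qquad b_F=\frac\kappa3+\frac\kappa{6\cos\theta},$$
$$\sigma_1=\frac{\Gamma\ell}N,\qquad\sigma_2=\frac{\Gamma b_F\sin\theta}N,\qquad\sigma_3=\frac{\Gamma\chi}{ND}.$$
The nonzero rows of $M$ are listed below. Entries that are not mentioned are zero.

| Row | $M_y$ | $a_y$ |
|---|---|---|
| hub | $q(e_y-\pi)$ | $q\Delta/(2s)$ |
| holder | $\sigma_2K'_{yj}$ at flank $j$ | $\sigma_2\sin\theta$ |
| puller | $\sigma_1K_{yj}/D$ at bulk $(j,i)$, and $\sigma_1h\pi$ on hubs and flanks | $\sigma_1\ell$ |
| bulk (Case II) | $\sigma_3O_y$ on the bulk | $\sigma_3\chi$ |

Every row sums to zero. Using $\pi W=\xi g$, Lemma A.1(b) and Lemma A.2, we find in each case that
$$M_yW=a_yz_y,\qquad a_y>0.\tag{6}$$
For example, a puller has $M_yW=\sigma_1(\rho\tilde z_y+h\kappa\xi g+h\xi g)=\sigma_1\ell z_y$.

**Step 4: $T=Q+M$ is a noise matrix of rate at most $\eta$.** Its rows sum to one. We check the signs and the diagonal.

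*Rows with $M_y=0$.* These belong to the flanks, the idle classes and, in Case I, the bulk. The correct logit is $S_2$, $s$ or $s\rho$, respectively, and so is at least $1000\log k$. By Lemma A.1(a) and (5), every other logit is at most one sixth of it. Hence $T_{yy}\ge1-1/k\ge1-\eta$.

*Hubs.* Here $T_{yy}=q\ge1-\eta$. The row vanishes on the other hubs and on the flanks, and equals $Q$ elsewhere.

*Pullers and holders.* Set $i=1$ for a puller and call the bulk its block. Set $i=2$ for a holder and call the flanks its block. Call $e^{X_{yj}}$ the weight of label $j$.

The block has total weight $\Omega_i$, and the correct label has weight $e^{H_i}=2\Omega_i/\eta$. Every other logit is at most $\max\{H_i/7,S_i/99\}\le S_i/42$. By (5), these other labels have total weight at most $ke^{S_i/42}\le\Omega_i$. Therefore
$$T_{yy}=Q_{yy}\ge\frac1{1+\eta}\ge1-\eta,$$
and the block receives probability at least $\eta/3$.

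Within the block, $Q$ is proportional to the softmax of Lemma A.1. For a puller, each value is split equally among $D$ labels, as is $M$. By (3), $100\sqrt n\,\sigma_i\le\eta/3$. So Lemma A.1(d) gives $Q+M\ge0$ on the block. Outside the block, $M\ge0$.

*Bulk in Case II.* The logits are $s\chi\frac D{D-1}(O+\delta P)$ on the bulk and $0$ elsewhere. The correct logit is $\Lambda+\log(k/\eta)$, and all others are at most $\Lambda$. Thus $T_{yy}=Q_{yy}\ge1-\eta$.

Wherever $O_{yj}\ne0$ we have $P_{yj}=0$, so the logit is at least $-\Lambda$. At such an entry,
$$Q_{yj}\ge\frac{\eta e^{-2\Lambda}}{2k}\ge\frac{(\log k)^{-1+2\varepsilon-o(1)}}k .$$
On the other hand, (4) gives
$$|M_{yj}|\le(1+o(1))\,\Gamma k^{-3/2}\le\frac{(\log k)^{-1+o(1)}}k .$$
Hence $T_{yj}\ge0$ for large $k$.

**Step 5: the optimality certificate.** Let $V$ be any prototype matrix whose rows have norm at most one. Summing over the nonzero rows of $M$, define
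$$\Phi(V)=\sum_y\frac{\|M_yV\|^2}{a_y}.$$
Let $\bar v_H,\bar v_F,\bar v_U$ be the means of the hub, flank and bulk rows of $V$. Let $\mathrm{Var}_H,\mathrm{Var}_F,\mathrm{Var}_U$ be the corresponding mean squared distances from the mean. Each group satisfies $\mathrm{Var}+\|\text{mean}\|^2\le1$. We claim that
$$\Phi(V)\le\Phi(W)-\frac{\Gamma\kappa\cos\theta}6\,\mathrm{Var}_H.\tag{7}$$

Put $\bar v=\pi V=(\bar v_H+\bar v_F)/2$. Let $u_j$ be the mean over $i$ of the bulk rows $(j,i)$, and put $\mathrm{Var}_0=\frac1N\sum_j\|u_j-\bar v_U\|^2$. The four types of rows contribute to $\Phi(V)/\Gamma$ as follows.

- The hubs contribute exactly $\frac\kappa3\mathrm{Var}_H+\frac\kappa{12}\|\bar v_H-\bar v_F\|^2$.
- The holders contribute at most $b_F\mathrm{Var}_F$, because $K'\mathbf 1=0$ and $\|K'\|_{\rm op}\le1$.
- The pullers contribute at most $\mathrm{Var}_0+h^2\|\bar v-\bar v_U\|^2$. Indeed,
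$$M_yV/\sigma_1=\sum_jK_{yj}(u_j-\bar v_U)+h(\bar v-\bar v_U).$$
The first term sums to zero over $y$ because $K^\top\mathbf 1=-h\mathbf 1$, and $\|K\|_{\rm op}\le1$.
- The bulk contributes exactly $\mathrm{Var}_U-\mathrm{Var}_0$, because $O^2=P$. In Case I this quantity is zero.

The last two contributions add up to at most
$$1-\|\bar v_U\|^2+h^2\|\bar v-\bar v_U\|^2=1+\kappa\|\bar v\|^2-(1-h^2)\|\bar v_U+\kappa\bar v\|^2 .$$
Expanding the squares also gives
$$\kappa\|\bar v\|^2+\frac\kappa{12}\|\bar v_H-\bar v_F\|^2=b_H\|\bar v_H\|^2+b_F\|\bar v_F\|^2-\frac\kappa{6\cos\theta}\|\bar v_F-\cos\theta\,\bar v_H\|^2 .$$
Drop the two subtracted squares, and use $\mathrm{Var}+\|\text{mean}\|^2\le1$ for the hubs and the flanks:
$$\Phi(V)/\Gamma\le1+b_H+b_F-\frac{\kappa\cos\theta}6\mathrm{Var}_H .$$

Every inequality used here is an equality at $V=W$. The relevant rows of $W$ are unit vectors, and $K$ and $K'$ preserve the Frobenius norms of $\tilde W$ and $\tilde W'$. The two squares vanish because $\bar v_H=g$, $\bar v_F=\cos\theta\,g$ and $\bar v_U=-\kappa\xi g$. Finally, $\mathrm{Var}_H=0$ at $W$. This proves (7).

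**Step 6: conclusion.** Let $X^\circ=sZ^\circ V^\top$ be any attainable logit matrix. By (6), $\Phi(W)=\sum_ya_y=\langle M,X\rangle/s$. By Cauchy–Schwarz, the arithmetic–geometric mean inequality and (7),
$$\frac{\langle M,X^\circ\rangle}s\le\sum_y\|M_yV\|\le\frac12\sum_ya_y+\frac12\Phi(V)\le\frac{\langle M,X\rangle}s-\frac{\Gamma\kappa\cos\theta}{12}\mathrm{Var}_H.\tag{8}$$
Convexity gives $R(X^\circ)\ge R(X)-\langle M,X^\circ-X\rangle\ge R(X)$. Since $X$ is attainable (Section 3.1), it is a global minimizer.

If $X^\circ$ is any minimizer, then $\langle M,X^\circ\rangle=\langle M,X\rangle$. So $\mathrm{Var}_H=0$, which means that all hub prototypes coincide. Equality throughout (8) also forces, for every hub $y$,
$$z_y^\circ=M_yV/a_y=q(\bar v_H-\bar v)/a_y .$$
The right-hand side is the same for all hubs, so their features coincide as well. Hence the $r$ hubs merge. ∎
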